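# Steiner $k$-Cut Is No Harder to Approximate Than Multiway Cut in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Steiner $k$-cut problem we must delete a cheapest set of edges from a weighted graph so that at least $k$ components contain a terminal. Multiway cut is the case of exactly $k$ terminals. We show that on every minor-closed class other than the class of all graphs, an $\alpha$-approximation for multiway cut yields an $(\alpha+\varepsilon)$-approximation for Steiner $k$-cut. The reduction takes polynomial time for a fixed class and a fixed $\varepsilon>0$, with $k$ part of the input. As a consequence, Steiner $k$-cut has a polynomial-time approximation scheme in planar graphs. In graphs that exclude any fixed minor, we obtain a randomized polynomial-time $(1.2787+\varepsilon)$-approximation and a quasi-polynomial-time $(1+\varepsilon)$-approximation. The best ratio previously known, even for planar graphs, was $2-2/k$.

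**Key words.** Steiner $k$-cut, multiway cut, planar graph, excluded minor, path separator, approximation scheme

**AMS subject classifications.** 68W25, 05C83, 05C85, 90C27

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative edge weights $w$, and let $X\subseteq V$ be a set of terminals. For $F\subseteq E$, write $\nu(F)$ for the number of components of $G-F$ that contain a terminal. Given $k\le |X|$, the *Steiner $k$-cut problem* asks for a set $F$ of minimum weight with $\nu(F)\ge k$. The case $X=V$ is the $k$-cut problem, and the case $|X|=k$ is the multiway cut problem. The general problem thus has two parts: choosing $k$ terminals, and separating them.

Chekuri, Guha, and Naor [10] gave a $(2-2/k)$-approximation from Gomory–Hu trees, and they credit the same ratio to earlier work of Maeda, Nagamochi, and Ibaraki. It matches the ratio of Saran and Vazirani [15] for $k$-cut. One motivation of [10] was to break the factor 2, as Călinescu, Karloff, and Rabani [9] had done for multiway cut. The ratio for multiway cut has since been lowered to $1.2787$ by Brakensiek, Huang, Potechin, and Zwick [8]. For $k$-cut, however, Manurangsi [13] showed that a ratio of $2-\varepsilon$ is NP-hard to achieve under the Small Set Expansion Hypothesis. Under that hypothesis, having to choose the terminals makes the problem strictly harder in general graphs.

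In planar graphs both special cases have polynomial-time approximation schemes (PTAS). The scheme for multiway cut is due to Bateni, Hajiaghayi, Klein, and Mathieu [7]. The scheme for $k$-cut, which extends to minor-free graphs, is due to Bateni, Farhadi, and Hajiaghayi [6]. Neither applies to the common generalization. The first starts from cuts around all the terminals, whose total weight can be far above the optimum when $k<|X|$. The second is a greedy algorithm whose analysis treats every vertex as a terminal. We know of no earlier polynomial-time ratio below $2-2/k$ for planar Steiner $k$-cut with $k$ part of the input.

### 1.1. Results

We prove that once a minor is excluded, choosing the terminals costs an arbitrarily small amount in the approximation ratio. Call a minor-closed class *proper* if it omits some graph. Our main result, Theorem 4.5, is the following.

> Fix a proper minor-closed class $\mathcal G$ and $\varepsilon>0$. An $\alpha$-approximation for multiway cut on $\mathcal G$ gives an $(\alpha+\varepsilon)$-approximation for Steiner $k$-cut on $\mathcal G$, by a deterministic polynomial-time reduction.

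Since multiway cut is a special case, the two problems have the same approximation threshold on every such class. By [9, 13], this fails for the class of all graphs, assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. For each fixed $\varepsilon>0$ we obtain three algorithms for Steiner $k$-cut.

* In planar graphs, a polynomial-time $(1+\varepsilon)$-approximation (Corollary 4.6).
* In graphs excluding a fixed minor, a randomized polynomial-time $(1.2787+\varepsilon)$-approximation (Corollary 4.6).
* In graphs excluding a fixed minor, a $(1+\varepsilon)$-approximation in time $n^{O(\log^2 n)}$ (Theorem 5.2).

The main tool is a way of dividing a minor-free graph that does little harm to an *unknown* cut (Theorem 3.6). The pieces are separated by a light set of edges, which we pay for, and by paths, which we contract. The paths may be long, but they meet few components of the unknown solution. We obtain them by shortening the path separators of Abraham and Gavoille [1] and applying multiplicative weights.

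Section 2 fixes all the terminals that are cheap to separate. If a piece contains only a bounded number of further chosen terminals, we can enumerate them. The optimum may also place many chosen terminals in one piece. We show in Section 4 that these can be traded, at almost no loss, for components found by a greedy procedure. That procedure, and the separator argument in Lemma 4.1, are adapted from [6].

Throughout, $n=|V|$ and $K_r$, with $r\ge3$, is a fixed excluded minor. Exponents in running times may depend on $r$ and $\varepsilon$. We delete edges of weight zero, and we keep parallel edges when taking minors. An edge set *separates* a vertex set $T$ if its removal leaves no two vertices of $T$ in the same component.

## 2. Fixing the cheap terminals

We start from the cuts chosen by the Gomory–Hu tree algorithm of [10].

**Proposition 2.1.** *In polynomial time one can find cuts $C_1,\dots,C_{k-1}$ with $w(C_1)\le\dots\le w(C_{k-1})$, and sets $Y_0,\dots,Y_{k-1}\subseteq X$ with $|Y_j|=j+1$, such that:*

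1. *$W:=\sum_i w(C_i)$ satisfies $\mathrm{OPT}\le W\le 2\,\mathrm{OPT}$.*
2. *Any two members of $Y_j$ are separated by one of $C_1,\dots,C_j$.*
3. *For $j<k-1$ and $x\in X\setminus Y_j$, there is $y\in Y_j$ such that separating $x$ from $y$ costs at least $w(C_{j+1})$.*

**Proof.** The algorithm repeatedly deletes a lightest edge of the Gomory–Hu tree that separates two terminals still connected in the tree. Let $C_i$ be the cut of the $i$th deleted edge. Property 1 follows from [10, Lemma 2.3]. After $j$ deletions there are $j+1$ subtrees, and we form $Y_j$ by taking one terminal from each. Property 2 is immediate. On the tree path between two terminals of one subtree, every edge has weight at least $w(C_{j+1})$, which gives property 3. □

We may assume $W>0$. Scale the weights so that $w(C_{k-1})=1$; then $1\le W\le n$. Next truncate all weights at $2W$. This preserves the optimum and Proposition 2.1. We always compare our output with $\bigcup_iC_i$ and return the cheaper set, so the output contains no truncated edge.

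After this scaling, a missing component costs at most 1.

**Proposition 2.2.** *Any edge set $F$ with $\nu(F)\ge k-d$, where $d\ge0$, can be extended in polynomial time to a feasible solution of weight at most $w(F)+d$.*

**Proof.** If $\nu(F)<k$, then two members of $Y_{k-1}$ are connected in $G-F$. Adding a cut $C_i$ that separates them increases $\nu$ and costs at most 1. □

Fix $\varepsilon\le 1/4$ with $1/\varepsilon$ an integer, and put $\theta_0=\varepsilon^{1/\varepsilon}$. By averaging, there is $\theta\in\{1,\varepsilon,\dots,\varepsilon^{1/\varepsilon-1}\}$ such that the cuts $C_i$ with weight in $[\varepsilon\theta,\theta)$ have total weight at most $\varepsilon W$. Let $j$ be the number of cuts $C_i$ of weight less than $\theta$, and note that $j<k-1$. Define
$$Y=Y_j,\qquad N=k-|Y|.$$
Then $N$ is the number of cuts $C_i$ of weight at least $\theta$, so
$$N\le W/\theta_0. \tag{1}$$

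**Proposition 2.3.** *For any edge set $A$, at most $2w(A)/\theta$ components of $G-A$ contain a terminal and avoid $Y$.*

**Proof.** By property 3, the edges leaving such a component weigh at least $\theta$. Each edge of $A$ leaves at most two components. □

**Lemma 2.4.** *There are a set $S\subseteq X\setminus Y$ with $|S|=N$ and an edge set $F$ separating $Y\cup S$ such that $w(F)\le \mathrm{OPT}+3\varepsilon W\le 2W$.*

**Proof.** Start with an optimal solution. By Proposition 2.3, at least $k-2\,\mathrm{OPT}/\theta$ of its components meet $Y$. While two members of $Y$ are connected, add one of $C_1,\dots,C_j$ that separates them. Each step uses a new cut and increases the number of components meeting $Y$. Since $|Y|\le k$, there are at most $2\,\mathrm{OPT}/\theta$ steps.

The added cuts of weight less than $\varepsilon\theta$ therefore cost at most $2\varepsilon\,\mathrm{OPT}$ in total. The other added cuts cost at most $\varepsilon W$, by the choice of $\theta$. The resulting set $F$ separates $Y$ and has $\nu(F)\ge k$, so a suitable $S$ exists. □

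## 3. Dividing a minor-free graph

In this section $G$ is any $K_r$-minor-free graph with positive edge weights $w$ and nonnegative vertex masses $\mu$. We also use auxiliary positive edge lengths $\ell$, and we write $\langle w,\ell\rangle=\sum_e w(e)\ell(e)$.

We need the following theorem of Abraham and Gavoille [1]. For planar graphs it follows from the work of Lipton and Tarjan [12]; see Thorup [16].

**Proposition 3.1** ([1]). *There is a constant $\kappa=\kappa(r)$ with the following property. In a connected $K_r$-minor-free graph with edge lengths, one can find in polynomial time at most $\kappa$ paths, arranged in rounds, such that:*

1. *Each path $P$ is a shortest path in the graph $G_P$ obtained by deleting the vertices of the paths of earlier rounds.*
2. *After all the paths are deleted, each component has at most half of the original vertices.*

We use this with property 2 replaced by the statement that each remaining component has mass at most $\frac23\mu(V)$. To obtain that form, suppose some component of $G$ has larger mass. Attach $\lceil q\mu(v)/\mu(V)\rceil$ leaves to each of its vertices $v$, where $q=6(n+2\kappa)$. Apply the proposition to this component, and trim any leaves from the ends of the paths. A remaining component with a fraction $f$ of the mass satisfies $qf-2\kappa\le (q+2n)/2$, and so $f\le2/3$.

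The paths of Proposition 3.1 can be arbitrarily long. We shorten them by also cutting a light set of edges, chosen by shifting as in Baker's method [5].

**Lemma 3.2.** *Given $\ell$ and $M>0$, one can find in polynomial time a partition $V=U\cup A_1\cup A_2$ such that:*

1. *$U$ is the vertex set of at most $\kappa$ paths, whose edge set $Z$ has $\ell(Z)\le\kappa^2\langle w,\ell\rangle/M$.*
2. *The edges between $A_1$ and $A_2$ have total weight at most $M$.*
3. *$\mu(A_1),\mu(A_2)\le\frac23\mu(V)$.*

**Proof.** The case without edges is trivial. Otherwise let $\Lambda=\kappa\langle w,\ell\rangle/M$, and take the paths of Proposition 3.1 in the form just described.

For each path $P$, let $d_P(v)$ be the distance in $G_P$ from the first vertex of $P$ to $v$. Given an offset $a\in[0,\Lambda)$, divide the vertices of $G_P$ into *bands* according to $\lfloor (d_P(v)+a)/\Lambda\rfloor$. Unreachable vertices form one further band. For a uniformly random offset, an edge $e$ of $G_P$ joins different bands with probability at most $\ell(e)/\Lambda$. Only $O(n)$ offsets give different partitions, so we can find one for which these edges weigh at most $M/\kappa$. Let $B$ be the union of these edge sets over all $P$. Then $w(B)\le M$.

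Call a component *heavy* if its mass exceeds $\frac23\mu(V)$. There is at most one heavy component. Starting from $G-B$, we process the rounds in order and delete a subpath of each $P$. We maintain that the heavy component, if it exists, avoids all the *entire* paths of the rounds already processed.

Let $H$ be the heavy component at the start of a round, and let $P$ belong to that round. Then $H$ is a connected subgraph of $G_P-B$, so it lies in one band of $P$. Since $P$ is a shortest path in $G_P$, its intersection with that band is empty or is a subpath of length at most $\Lambda$. We delete this subpath. Any heavy component left after the round is contained in $H$ and therefore avoids $P$.

After the last round there is no heavy component, because it would avoid all the paths. The deleted subpaths have total length at most $\kappa\Lambda$, and they define $U$ and $Z$. It remains to group the components. If one has mass at least $\mu(V)/3$, let it be $A_1$. Otherwise add components to $A_1$ until its mass reaches $\mu(V)/3$ or none remain. The other components form $A_2$. □

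The next lemma converts a bound that holds for all lengths into a bound that holds for an unknown edge set. It is a standard use of multiplicative weights [4]; a similar exchange between lengths and congestion underlies [14].

**Lemma 3.3.** *Let $c(e)\ge0$ be polynomially bounded. Suppose a polynomial-time procedure, given any positive lengths $\ell$, returns an edge set $Z$ with $\ell(Z)\le\langle c,\ell\rangle$. Then polynomially many calls produce a list of its outputs such that, for every $F\subseteq E$, some $Z$ in the list has $|Z\cap F|\le 2c(F)$.*

**Proof.** Let $m=\max(2,|E|)$, and let $\rho\ge1$ be a polynomially bounded integer with $c(e)\le\rho$ for all $e$. Put $\beta=1/(8m\rho^2)$ and $\tau=\lceil 8m\ln m/\beta\rceil$. Start with $\ell\equiv1$. In step $i\le\tau$, obtain $Z_i$, set $a_i(e)=\mathbf 1[e\in Z_i]-c(e)$, and multiply $\ell(e)$ by $1+\beta a_i(e)$.

The total length never increases, so $\prod_i(1+\beta a_i(e))\le m$ for each $e$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
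$$\frac1\tau\sum_i a_i(e)\le\beta\rho^2+\frac{\ln m}{\beta\tau}\le\frac1{4m}.$$
Summing over $e\in F$ shows that some $Z_i$ has $|Z_i\cap F|\le c(F)+1/4$. If $c(F)\ge1/4$, this is at most $2c(F)$. Otherwise the intersection is empty. □

**Definition 3.4.** A *division* of $G$ consists of a partition $V=U\cup V_1\cup\dots\cup V_p$, pairwise disjoint edge sets $B,E_1,\dots,E_p$, and minors $G_1,\dots,G_p$ of $G$, called *pieces*. They must satisfy the following conditions.

1. The piece $G_i$ has edge set $E_i$. Its vertices are those of $V_i$ together with $d_i$ *hubs*, each obtained by contracting a connected subset of $U$.
2. Every edge of $E_i$ has an end in $V_i$, and every edge of $G$ with an end in $V_i$ belongs to $E_i\cup B$.

For $J\subseteq E_i$, let $\nu_i(J)$ be the number of components of $G_i-J$ that contain a terminal and no hub. We say that a vertex *survives* an edge set $A$ if its component in $G-A$ avoids $U$.

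**Proposition 3.5.** *In any division the following hold.*

1. *If $J_i\subseteq E_i$ for all $i$, then $\nu(B\cup\bigcup_iJ_i)\ge\sum_i\nu_i(J_i)$.*
2. *Suppose $A$ separates $T\subseteq X$, and let $T_i$ consist of the members of $T\cap V_i$ that survive $A$. Then $A\cap E_i$ separates $T_i$ in $G_i$, and $\nu_i(A\cap E_i)\ge|T_i|$.*

**Proof.** A component of $G_i-J_i$ without a hub is a subset of $V_i$, and every edge of $G$ leaving it belongs to $B\cup J_i$. This proves the first statement. For the second, let $x\in T_i$. A path from $x$ in $G_i-A$ is also a path in $G-A$ until it first reaches a hub. Since $x$ survives $A$, it reaches no hub. Hence it reaches no other member of $T$ either. □

We now apply Lemma 3.2 recursively, in the manner of Frederickson's divisions of planar graphs [11].

**Theorem 3.6.** *For every $\eta>0$ there is $h=h(r,\eta)\ge1$ with the following property. Given a $K_r$-minor-free graph with polynomially bounded $w$ and $\mu$, one can compute in polynomial time a list of divisions, each of which satisfies*
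$$\max_i\mu(V_i)\le h,\qquad w(B)\le\eta\mu(V),\qquad\sum_id_i\le\eta\mu(V).$$
*Moreover, for every $F\subseteq E$, the list contains a division in which at most $\eta(\mu(V)+w(F))$ components of $G-F$ meet $U$.*

**Proof.** Let $h=\lceil12\kappa^2/\eta\rceil^2$. We first build one division for given lengths $\ell$. The recursion acts on minors of $G$ whose vertices are either original vertices or hubs. Hubs have mass zero, and we begin with $G$ and no hubs.

A minor of mass $m\le h$ becomes a piece, after we delete the edges between its hubs. A minor of mass $m>h$ is *split* as follows.

* Apply Lemma 3.2 to it with $M=\lceil\sqrt m\,\rceil$.
* Add the edges between $A_1$ and $A_2$ to $B$, and add the path edges to a global set $Z$.
* Contract the paths, and declare the resulting vertices to be hubs. There are at most $\kappa$ of them.
* For $j=1,2$, form a child from $A_j$ and these hubs, keeping those edges among its vertices that have an end in $A_j$.

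Let $U$ be the set of all original vertices that ever become part of a hub. The two children of a split are edge-disjoint minors of $G$. Each edge at a vertex of $A_j$ either passes to that child or enters $B$. So the result is a division with $\mu(V_i)\le h$.

Along any branch of the recursion the mass shrinks by a factor of at least $3/2$ at each split. Therefore
$$\sum_{\text{splits on one branch}}\frac1{\sqrt m}\le\frac{1}{\sqrt h\,(1-\sqrt{2/3})}\le\frac6{\sqrt h}. \tag{2}$$
Each original vertex contributes its mass along one branch. Writing $\sqrt m=m/\sqrt m$, we get
$$\sum_{\text{all splits}}\sqrt m\le 6\mu(V)/\sqrt h.$$
In particular there are at most $6\mu(V)/\sqrt h$ splits, and $w(B)\le12\mu(V)/\sqrt h$. A split increases the total number of hubs in the current minors by at most $2\kappa$, so $\sum_id_i\le12\kappa\mu(V)/\sqrt h$. These bounds hold for every $\ell$.

Each edge also lies along one branch. By Lemma 3.2 and (2),
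$$\ell(Z)\le 6\kappa^2\langle w,\ell\rangle/\sqrt h.$$
Apply Lemma 3.3 with $c=6\kappa^2w/\sqrt h$, and keep the division built in each call. For every $F$, one of these divisions has $|Z\cap F|\le\eta w(F)$.

Finally, each path used in a split, together with the hubs on it, corresponds to a connected subgraph of $(U,Z)$. These subgraphs cover $U$. So $(U,Z)$ has at most $6\kappa\mu(V)/\sqrt h\le\eta\mu(V)$ components. Removing $F$ from it creates at most $|Z\cap F|$ more, and each resulting component lies within one component of $G-F$. □

## 4. The reduction to multiway cut

Let $\mathcal G$ be a minor-closed class that excludes $K_r$, and let $\mathcal A$ be an $\alpha$-approximation for multiway cut on $\mathcal G$. By Proposition 2.1 we may assume $\alpha\le2$. We keep the notation and scaling of Section 2. In bounds on weights, $O(\cdot)$ hides only absolute constants.

Recursive use of the separator theorem of Alon, Seymour, and Thomas [2] gives a constant $t=t(r,\varepsilon)\ge2$ with the following property: from any $K_r$-minor-free graph on $q$ vertices, one can delete at most $\varepsilon q$ vertices so that each remaining component has fewer than $t$ vertices. Define the further constants
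$$\eta=\frac{\varepsilon^2\theta_0^2}{22},\qquad h=h(r,\eta),\qquad s=\left\lceil\frac{2h}{\varepsilon\theta_0}\right\rceil.$$

If $W<\max(t,h/\varepsilon)$, then $N$ is bounded by a constant, by (1). In this case we run $\mathcal A$ on $Y\cup S$ for every set $S$ of $N$ further terminals. By Lemma 2.4, the best result costs at most $\alpha\,\mathrm{OPT}+6\varepsilon W$. From now on we assume
$$W\ge t\qquad\text{and}\qquad h\le\varepsilon W.$$

### 4.1. The price of a component

We first compute an auxiliary edge set $K$. It tells us how to divide the graph, and it supplies spare components at a known price. Put $R=\lceil W/(\varepsilon\theta_0)\rceil$. Each of $N$, $W$, and $t$ is at most $\varepsilon R$.

An *extension* of $K$ is obtained by choosing a component of $G-K$ and a set $T$ of its terminals with $2\le|T|\le t$, and running $\mathcal A$ on that component to get a set $J$ separating $T$. Its *price* is $w(J)/(|T|-1)$. Adding $J$ to $K$ increases $\nu(K)$ by at least $|T|-1$.

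Start with $K=C_1\cup\dots\cup C_{k-1}$ and repeat the following steps.

1. Compute all extensions. If none has price at most 1, stop in *case I*.
2. Add an extension of least price. If now $\nu(K)\ge k+R$, stop in *case II*.

In case I, put $\lambda=1$ and $K^*=K$. In case II, let $\lambda$ be the largest price paid, and let $K^*$ be the set $K$ just before a step that paid it. In both cases $\lambda\le1$, $K^*\subseteq K$, and every extension of $K^*$ has price at least $\lambda$. The numbers $|T|-1$ sum to less than $R$ over all steps but the last. Hence
$$w(K)\le W+\lambda(R+t)\le W+\lambda(1+\varepsilon)R\le2R. \tag{3}$$

The lower bound on the price of extensions carries over to arbitrary edge sets.

**Lemma 4.1.** *For every $J\subseteq E$,*
$$\alpha\, w(J)\ge(1-\varepsilon)\lambda\bigl(\nu(K^*\cup J)-\nu(K^*)\bigr).$$

**Proof.** Let $H$ be a component of $G-K^*$, and suppose that $q\ge2$ components of $H-J$ contain a terminal. It suffices to show that $\alpha w(J\cap E(H))\ge(1-\varepsilon)\lambda(q-1)$.

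By merging the components without terminals into neighboring ones, partition $H$ into $q$ connected sets, each with a designated terminal. All edges of $H$ between different sets belong to $J$. If $q\le t$, the designated terminals define an extension, and so $\alpha w(J\cap E(H))\ge\lambda(q-1)$.

Suppose $q>t$. Contracting the sets gives a connected $K_r$-minor-free graph on $q$ vertices. Delete at most $\varepsilon q$ of them so that every remaining component $Q$ has $|Q|<t$. At least one vertex is deleted. Let $J_Q\subseteq J$ consist of the edges of the contracted graph with an end in $Q$.

In $H$, the set $J_Q$ separates $|Q|+1\le t$ terminals: the designated terminals of $Q$ and that of one deleted vertex. Therefore $\alpha w(J_Q)\ge\lambda|Q|$. The sets $J_Q$ are disjoint and $\sum_Q|Q|\ge(1-\varepsilon)q$, which completes the proof. □

### 4.2. The algorithm

The set $K^*$ separates $Y$. We can therefore choose $Y\subseteq Y^*\subseteq Y^+\subseteq X$ so that $Y^*$ has exactly one member in each component of $G-K^*$ that contains a terminal, and $Y^+$ has the same property for $G-K$. Define
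$$\mu(v)=\sum_{e\in K,\ e\ni v}w(e)\;+\;\mathbf 1[v\in Y^+\setminus Y].$$
By Proposition 2.3 and (3),
$$\mu(V)\le2w(K)+2w(K)/\theta_0\le8R/\theta_0. \tag{4}$$

Compute the list of divisions of Theorem 3.6. For each division, do the following.

1. Form a list of *options* for each piece $G_i$. One option is $K_i=K\cap E_i$. The others are the outputs of $\mathcal A$ on $(G_i,T)$, for all $T\subseteq X\cap V_i$ with $|T\mathbin\triangle(Y\cap V_i)|\le s$.
2. For each attainable integer $c$, select one option $J_i$ per piece so that $\sum_i\nu_i(J_i)=c$ and $\sum_iw(J_i)$ is as small as possible.
3. For each such selection, extend $B\cup\bigcup_iJ_i$ to a feasible solution by Proposition 2.2.

Return the cheapest solution found.

Every graph passed to $\mathcal A$ is a minor of $G$ and so belongs to $\mathcal G$. Each piece has $n^{O(s)}$ options. Step 2 is a knapsack dynamic program with $0\le c\le n$. Hence the reduction runs in polynomial time.

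### 4.3. Bounding the cost

By Propositions 3.5 and 2.2, it suffices to exhibit one division and one selection of options with
$$\sum_i\nu_i(J_i)\ge k-3\varepsilon W,\qquad w(B)+\sum_iw(J_i)\le\alpha\,\mathrm{OPT}+O(\varepsilon W). \tag{5}$$

Fix $F$ and $S$ as in Lemma 2.4. By (3) and (4),
$$\mu(V)+w(F\cup K)\le \frac{11R}{\theta_0}\le\frac{22W}{\varepsilon\theta_0^2}=\frac{\varepsilon W}{\eta}.$$
Take the division that Theorem 3.6 provides for $F\cup K$. It has
$$w(B)\le\varepsilon W,\qquad\sum_id_i\le\varepsilon W,$$
and at most $\varepsilon W$ components of $G-(F\cup K)$ meet $U$. The last bound also holds for each subset of $F\cup K$, and in particular for $F$, $K^*$, and $K$. Since $\mu(V_i)\le h$, we also have
$$w(K_i)\le h,\qquad|(Y^+\setminus Y)\cap V_i|\le h. \tag{6}$$

Write $F_i=F\cap E_i$, and define three subsets of $V_i$:

* $T_i$ consists of the members of $(Y\cup S)\cap V_i$ that survive $F$.
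* $T_i^*$ consists of the members of $Y^*\cap V_i$ that survive $K^*$.
* $T_i^+$ consists of the members of $Y^+\cap V_i$ that survive $K$.

In each of the three cases, at most $\varepsilon W$ terminals in the whole graph fail to survive. This count includes the terminals that lie in $U$.

Call piece $i$ *crowded* if $|T_i\mathbin\triangle(Y\cap V_i)|>s$, and let $I$ be the set of crowded pieces. The sizes of these symmetric differences sum to at most $N+\varepsilon W\le2W/\theta_0$. So
$$|I|\le\varepsilon W/h. \tag{7}$$
Put
$$F'=\bigcup_{i\in I}F_i,\qquad\sigma=\sum_{i\in I}|S\cap V_i|\le N.$$

We first give up the $\sigma$ chosen terminals in the crowded pieces and save the cost of $F'$. We then show that this saving pays for $\sigma$ replacements.

**Claim 4.2.** *There is a selection of options with*
$$\sum_i\nu_i(J_i)\ge k-\sigma-3\varepsilon W,\qquad\sum_iw(J_i)\le\alpha\bigl(w(F)-w(F')\bigr)+\varepsilon W.$$

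**Proof.** For $i\notin I$, take the output of $\mathcal A$ on $(G_i,T_i)$. By Proposition 3.5 it costs at most $\alpha w(F_i)$. At most $d_i$ of its components contain a hub, so $\nu_i(J_i)\ge|T_i|-d_i$.

For $i\in I$, take $K_i$, for which $\nu_i(K_i)\ge|T_i^+|$. By (6) and (7), these options cost at most $\varepsilon W$ in total.

Now count the $k$ members of $Y\cup S$. Discard the $\sigma$ members of $S$ in crowded pieces, the members that do not survive $F$, and the members of $Y$ that do not survive $K$. At least $k-\sigma-2\varepsilon W$ remain. Each lies in $T_i$ for some $i\notin I$ or in $T_i^+$ for some $i\in I$. Subtracting $\sum_id_i$ gives the claim. □

**Claim 4.3.** $\lambda\sigma\le\alpha w(F')+O(\varepsilon W)$.

**Proof.** Let $y=\sum_{i\in I}|Y\cap V_i|$. Then
$$\sum_{i\in I}|T_i|\ge y+\sigma-\varepsilon W.$$
By (6) and (7), the crowded pieces contain at most $y+\varepsilon W$ members of $Y^*$. Since $|Y^*|=\nu(K^*)$,
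$$\sum_{i\notin I}|T_i^*|\ge\nu(K^*)-y-2\varepsilon W.$$
Apply Proposition 3.5 with $F_i$ in the crowded pieces and $K^*\cap E_i$ in the others. As $\nu$ is monotone, we obtain
$$\nu(K^*\cup F'\cup B)\ge\nu(K^*)+\sigma-3\varepsilon W.$$
Lemma 4.1 now gives
$$\alpha\bigl(w(F')+w(B)\bigr)\ge(1-\varepsilon)\lambda(\sigma-3\varepsilon W).$$
The claim follows because $\lambda\le1$, $\alpha\le2$, $w(B)\le\varepsilon W$, and $w(F')\le2W$. □

**Claim 4.4.** *In case II, the selection of Claim 4.2 can be changed so that $\sum_i\nu_i(J_i)\ge k-3\varepsilon W$, at an additional cost of at most $\lambda\sigma+O(\varepsilon W)$.*

**Proof.** We may assume that $\sigma>0$ and $\sum_i\nu_i(J_i)<k$. Let $\gamma_i=\nu_i(K_i)-\nu_i(J_i)$ be the gain from switching piece $i$ to $K_i$. In case II we have $|Y^+|\ge k+R$, so $\sum_i\nu_i(K_i)\ge k+R-\varepsilon W$. Thus
$$\sum_i\gamma_i\ge R-\varepsilon W\ge(1-\varepsilon)R\ge\sigma.$$
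Switch the pieces with $\gamma_i>0$, in increasing order of $w(K_i)/\gamma_i$, until the total gain is at least $\sigma$. The last switch costs at most $h\le\varepsilon W$. The earlier switches gain less than $\sigma$ in total, at an average cost of at most $w(K)/((1-\varepsilon)R)$ per unit of gain. By (3), they cost at most
$$\frac{\sigma W}{(1-\varepsilon)R}+\frac{1+\varepsilon}{1-\varepsilon}\,\lambda\sigma.$$
This is $\lambda\sigma+O(\varepsilon W)$, because $\sigma\le\varepsilon R$ and, by Claim 4.3, $\lambda\sigma=O(W)$. □

In case II, the three claims and Lemma 2.4 give (5).

In case I we do not need (5), since step 3 of the algorithm supplies the replacements. Use the selection of Claim 4.2. Step 3 adds weight at most $\sigma+3\varepsilon W$, which equals $\lambda\sigma+3\varepsilon W$ because $\lambda=1$.

In either case the output has weight at most
$$\alpha\bigl(w(F)-w(F')\bigr)+\lambda\sigma+O(\varepsilon W)\le\alpha w(F)+O(\varepsilon W)\le(\alpha+O(\varepsilon))\,\mathrm{OPT}.$$
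Rescaling $\varepsilon$ gives our main result.

**Theorem 4.5.** *Fix a proper minor-closed class $\mathcal G$ and $\varepsilon>0$, and let $\mathcal A$ be an $\alpha$-approximation for weighted multiway cut on $\mathcal G$. Then weighted Steiner $k$-cut on $\mathcal G$, with $k$ part of the input, has an $(\alpha+\varepsilon)$-approximation that makes polynomially many calls to $\mathcal A$ on minors of the input graph and otherwise runs in deterministic polynomial time.*

**Corollary 4.6.** *Steiner $k$-cut has a PTAS in weighted planar graphs. For fixed $r$ and $\varepsilon>0$, it has a randomized polynomial-time $(1.2787+\varepsilon)$-approximation in weighted $K_r$-minor-free graphs.*

**Proof.** For the first statement, let $\mathcal A$ be the PTAS of [7] for weighted planar multiway cut, which allows any number of terminals. For the second, use the $1.2787$-approximation of [8]. By repeating each call and keeping the best result, we can make all calls achieve the ratio $1.2787+\varepsilon/2$ with high probability. □

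## 5. A quasi-polynomial scheme for every excluded minor

The separators of Section 3 also give a $(1+\varepsilon)$-approximation for multiway cut that can serve as $\mathcal A$. We guess how the optimum crosses each separator, as is usual in recursive approximation schemes such as [3].

**Lemma 5.1.** *For fixed $r$ and $\varepsilon>0$, weighted multiway cut in $K_r$-minor-free graphs has a deterministic $(1+\varepsilon)$-approximation that runs in time $n^{O(\log^2n)}$.*

**Proof.** We solve a more general problem. Some vertices carry labels from a set of size at most $n$, and the other vertices must be labeled so as to minimize the weight of the edges whose ends differ. Let $L=\lceil\log_{3/2}n\rceil+1$ and $\delta=\varepsilon/L$.

An instance with no unlabeled vertex, or with optimum zero, is solved directly. Otherwise fix an optimal labeling, and let $F$ be the set of edges it cuts. By trying each edge as the heaviest edge of $F$, and multiplying its weight by powers of two, we obtain polynomially many values $M$, one of which satisfies
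$$\delta w(F)/2\le M\le\delta w(F).$$

Give each unlabeled vertex mass 1 and each other vertex mass 0. To compute separators, truncate the weights at $2M/\delta$. A set of truncated weight at most $M$ contains no truncated edge. Apply Lemma 3.3 to the procedure of Lemma 3.2, with $c$ equal to $\kappa^2/M$ times the truncated weight. For the right $M$, one separator in the resulting list has
$$|Z\cap F|\le2\kappa^2w(F)/M\le4\kappa^2/\delta.$$
Along each of its paths, the optimal label changes at most $4\kappa^2/\delta$ times. So the optimal labeling of $U$ is among $n^{O(1/\delta)}$ candidates that we can enumerate.

For each $M$, each separator, and each candidate consistent with the given labels, solve the instances on $A_1\cup U$ and $A_2\cup U$ recursively, omitting the edges inside $U$. Return the best combined labeling.

The number of unlabeled vertices shrinks by a factor of at least $3/2$ at each level, so the depth is at most $L$. For the right choices, the edges between $A_1$ and $A_2$ cost at most $\delta w(F)$, and the edges inside $U$ are cut exactly as in $F$. The two subinstances have disjoint edge sets, and the optimal labeling restricts to a solution of each. By induction the ratio is at most $1+\delta L=1+\varepsilon$. The running time is $n^{O(L/\delta)}$. □

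Combining this lemma with Theorem 4.5 gives the following.

**Theorem 5.2.** *For fixed $r$ and $\varepsilon>0$, weighted Steiner $k$-cut in $K_r$-minor-free graphs, with $k$ part of the input, has a deterministic $(1+\varepsilon)$-approximation that runs in time $n^{O(\log^2n)}$.*

## 6. Conclusions

On every proper minor-closed class, any approximation ratio for multiway cut transfers to Steiner $k$-cut with an arbitrarily small loss. Under the Small Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, the class of all graphs is the only minor-closed class on which this fails. We have proved a polynomial-time scheme only for planar graphs. For any other proper minor-closed class, Theorem 4.5 shows that such a scheme exists exactly when one exists for multiway cut. Two questions remain.

* The exponent of our reduction grows exponentially with $1/\varepsilon$. Does planar Steiner $k$-cut have a scheme with running time $f(\varepsilon)\,n^{O(1)}$?
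* Does Theorem 4.5 extend to the version in which vertices, rather than edges, are deleted?

## References

[1] I. Abraham and C. Gavoille, *Object location using path separators*, in Proceedings of PODC, 2006.

[2] N. Alon, P. Seymour, and R. Thomas, *A separator theorem for nonplanar graphs*, J. Amer. Math. Soc., 3 (1990), pp. 801–808.

[3] S. Arora, M. Grigni, D. Karger, P. Klein, and A. Woloszyn, *A polynomial-time approximation scheme for weighted planar graph TSP*, in Proceedings of SODA, 1998.

[4] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: A meta-algorithm and applications*, Theory Comput., 8 (2012), pp. 121–164.

[5] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41 (1994), pp. 153–180.

[6] M. Bateni, A. Farhadi, and M. Hajiaghayi, *Polynomial-time approximation scheme for minimum $k$-cut in planar and minor-free graphs*, in Proceedings of SODA, 2019; arXiv:1811.04052.

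[7] M. Bateni, M. Hajiaghayi, P. N. Klein, and C. Mathieu, *A polynomial-time approximation scheme for planar multiway cut*, in Proceedings of SODA, 2012.

[8] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, *Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes*, arXiv:2603.28700, 2026.

[9] G. Călinescu, H. Karloff, and Y. Rabani, *An improved approximation algorithm for multiway cut*, J. Comput. System Sci., 60 (2000), pp. 564–574.

[10] C. Chekuri, S. Guha, and J. Naor, *The Steiner $k$-cut problem*, SIAM J. Discrete Math., 20 (2006), pp. 261–271.

[11] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987), pp. 1004–1022.

[12] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math., 36 (1979), pp. 177–189.

[13] P. Manurangsi, *Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis*, arXiv:1705.03581, 2017.

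[14] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proceedings of STOC, 2008.

[15] H. Saran and V. V. Vazirani, *Finding $k$ cuts within twice the optimal*, SIAM J. Comput., 24 (1995), pp. 101–108.

[16] M. Thorup, *Compact oracles for reachability and approximate distances in planar digraphs*, J. ACM, 51 (2004), pp. 993–1024.
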